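# A SHORT PROOF OF SPARSE RECOVERY FROM THE DISCRETE COSINE TRANSFORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of a theorem of Barros and Johnson, which locates the support of an $s$-sparse vector in $\mathbb{R}^N$, $2s\le N$, using a linear system built from the first $2s$ coefficients of its discrete cosine transform (the odd DCT-I). Apart from the inversion formula, the proof uses one trigonometric identity, applied twice. It needs no determinants, matrix factorizations, Chebyshev polynomials or interpolation. The normalization in the original system, which can make that system inconsistent, is also removed.

*Key words and phrases.* sparse recovery, discrete cosine transform, Prony's method.

## 1. Introduction

The subject of this note is the reconstruction of a real vector with few nonzero entries from its lowest cosine frequencies. The notation is that of [1]. Vectors in $\mathbb{R}^N$ are indexed by $[N]=\{0,1,\dots,N-1\}$, and $x\cdot y$ is the entrywise product. A vector $x$ is *$s$-sparse* when $\operatorname{supp}(x)=\{j\in[N]:x(j)\ne0\}$ has at most $s$ elements. Put $\theta_j=2\pi j/(2N-1)$, $w_0=1$, and $w_j=2$ for $j\ge1$. The discrete cosine transform (DCT) of $x$ is

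$$\hat x(m)=\sum_{j\in[N]}w_j\,x(j)\cos m\theta_j,\qquad m\in[N].$$

The same formula defines $\hat x(m)$ for all integers $m$, and $\hat x(-m)=\hat x(m)$.

Barros and Johnson obtained the following cosine version of a result on the discrete Fourier transform [3, Theorem 2.15]. Their matrix equation is written here row by row.

**Theorem 1** (See Theorem 4 of [1])**.** *Let $x\in\mathbb{R}^N$ be $s$-sparse, where $2s\le N$. If $q\in\mathbb{R}^N$ satisfies $\hat q(0)=1$, $\hat q(k)=0$ for $s<k<N$, and*

$$\sum_{k=1}^{s}\big[\hat x(|m-k|)+\hat x(m+k)\big]\hat q(k)=-\hat x(m),\qquad 0\le m<s,\tag{1}$$

*then $\operatorname{supp}(x)\subseteq\{j\in[N]:q(j)=0\}$.*

The proof in [1] relies on a convolution theorem for symmetric extensions and on the reduction of a cosine determinant to a Vandermonde determinant. The theorem is also a form of Prony's method for cosine sums, developed for sparse Chebyshev expansions by Lakshman and Saunders [5] and by Potts and Tasche [7]. A concise treatment, with half-integer samples and a known number of terms, is [2, Theorem 2.1], where the matrix of the system is factored through generalized Vandermonde matrices. Kunis, Römer and von der Ohe [4, Sections 2 and 5] describe the kernels of such matrices through polynomial evaluation and interpolation.

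When applied to Theorem 1, these approaches use four facts:

1. the product-to-sum identity for cosines;
2. the inversion formula, which links $q$ to $\hat q$;
3. the change of basis between the functions $\cos m\theta$ and the powers of $\cos\theta$;
4. unique polynomial interpolation at the distinct nodes $\cos\theta_j$, obtained from a Vandermonde determinant or, most briefly, from Lagrange polynomials.

The proof below uses only the first two. It keeps from [1, 3] the idea of showing that $q\cdot x$ vanishes. The last two facts are replaced by one observation: multiplication by $\cos\theta_j-\cos\theta_n$ deletes $n$ from the support of a vector, and moves its first nonzero DCT coefficient, if that has positive index, exactly one place to the left. These multipliers are the factors of Prony's annihilating polynomial, and the argument is related to the shifting method of van Lint and Wilson for cyclic codes [6]. The contribution is the economy of the proof, since kernel descriptions like Theorem 3 below are familiar from [4].

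Section 2 proves the two formulas that are needed. Section 3 proves Theorem 1 and then deduces the recovery of $x$ itself.

## 2. Discrete Cosine Transform

The first formula describes multiplication by a cosine sum. If $f(j)=a_0+2\sum_{k=1}^{d}a_k\cos k\theta_j$, then for all $y\in\mathbb{R}^N$ and $m\in\mathbb{Z}$,

$$\widehat{f\cdot y}(m)=a_0\,\hat y(m)+\sum_{k=1}^{d}a_k\big[\hat y(m-k)+\hat y(m+k)\big].\tag{2}$$

This follows by inserting $2\cos k\theta\cos m\theta=\cos(m-k)\theta+\cos(m+k)\theta$ into the definition of the left side.

The second is the standard inversion formula,

$$(2N-1)\,y(j)=\hat y(0)+2\sum_{k=1}^{N-1}\hat y(k)\cos k\theta_j,\qquad j\in[N].\tag{3}$$

To check it, note that $\sum_{k\in[N]}w_k\cos k\theta_\ell=\sum_{|k|<N}e^{ik\theta_\ell}$ equals $2N-1$ for $\ell=0$ and vanishes for $0<|\ell|<2N-1$. Taking $\ell=j\pm n$ with $j,n\in[N]$ shows that $\sum_{k\in[N]}w_k\cos k\theta_j\cos k\theta_n$ equals $(2N-1)/w_j$ if $n=j$ and vanishes otherwise. Multiplying by $w_ny(n)$ and summing over $n$ gives (3). In particular, the DCT is a bijection of $\mathbb{R}^N$.

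## 3. Sparse Recovery via the Discrete Cosine Transform

The first application of (2) gives the uniqueness property that is derived from determinants in [1, Corollary 3].

**Lemma 2.** *If $y\in\mathbb{R}^N$ is $s$-sparse and $\hat y(m)=0$ for $0\le m<s$, then $y=0$.*

*Proof.* Use induction on $s$, the case $s=0$ being trivial. Suppose that $s\ge1$ and $y\neq0$. By (3) there is a least $r\ge0$ with $\hat y(r)\ne0$, and by hypothesis $r\ge s$. Pick $n\in\operatorname{supp}(y)$. The vector $z(j)=2(\cos\theta_j-\cos\theta_n)\,y(j)$ is $(s-1)$-sparse, and (2) gives

$$\hat z(m)=\hat y(m-1)-2\cos\theta_n\,\hat y(m)+\hat y(m+1).$$

Since $\hat y(m)=0$ for $|m|<r$, this vanishes for $0\le m<r-1$, so $z=0$ by induction. But $\hat z(r-1)$ equals $\hat y(r)$ if $r>1$ and $2\hat y(r)$ if $r=1$, a contradiction. ☐

The second application of (2) proves the main result. Theorem 1 is its forward implication in the case $\hat q(0)=1$, $2s\le N$.

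**Theorem 3.** *Let $x\in\mathbb{R}^N$ be $s$-sparse, where $s<N$, and let $q\in\mathbb{R}^N$ satisfy $\hat q(k)=0$ for $s<k<N$. Then*

$$\hat q(0)\,\hat x(m)+\sum_{k=1}^{s}\hat q(k)\big[\hat x(m-k)+\hat x(m+k)\big]=0,\qquad 0\le m<s,\tag{4}$$

*if and only if $\operatorname{supp}(x)\subseteq\{j\in[N]:q(j)=0\}$.*

*Proof.* By (3), $(2N-1)q(j)=\hat q(0)+2\sum_{k=1}^s\hat q(k)\cos k\theta_j$. By (2), the left side of (4) is therefore $(2N-1)\,\widehat{q\cdot x}(m)$. As $q\cdot x$ is $s$-sparse, Lemma 2 shows that (4) holds exactly when $q\cdot x=0$. ☐

This completes the proof of Theorem 1. To recover $x$, one also needs to know that a solution $q$ exists and has few zeros. The same tools give both facts.

**Corollary 4.** *Let $x\in\mathbb{R}^N$ be $s$-sparse, where $2s\le N$. Then (4) has a solution $q\ne0$ with $\hat q(k)=0$ for $s<k<N$. The zero set $Z$ of any such $q$ contains $\operatorname{supp}(x)$ and has at most $s$ elements, and $x$ is the only vector supported in $Z$ whose first $s$ DCT coefficients are $\hat x(0),\dots,\hat x(s-1)$. Thus $x$ can be found from $\hat x(0),\dots,\hat x(2s-1)$ by solving two linear systems.*

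*Proof.* System (4) consists of $s$ homogeneous equations in the $s+1$ unknowns $\hat q(0),\dots,\hat q(s)$, and its coefficients involve only $\hat x(0),\dots,\hat x(2s-1)$. It has a nonzero solution, which determines $q\neq 0$ because the DCT is bijective. Theorem 3 gives $\operatorname{supp}(x)\subseteq Z$.

Suppose that some $T\subseteq Z$ has $s+1$ elements. By Lemma 2, the map $y\mapsto(\hat y(0),\dots,\hat y(s))$ is injective on the vectors supported in $T$, so it maps them onto $\mathbb{R}^{s+1}$. Choose such a $y$ with $\hat y(k)=\hat q(k)$ for $0\le k\le s$. Then $q\cdot y=0$, whereas (2) and (3) give

$$(2N-1)\,\widehat{q\cdot y}(0)=\hat q(0)^2+2\sum_{k=1}^{s}\hat q(k)^2>0.$$

Hence $Z$ has at most $s$ elements. Uniqueness now follows by applying Lemma 2 to the difference of two vectors supported in $Z$. ☐

**Remark 5.** The condition $\hat q(0)=1$ cannot be imposed in Corollary 4. For $N=5$, $s=2$ and $x=(1,0,0,1,0)$, the coefficients $\hat x(m)=1+2\cos(2\pi m/3)$ begin $3,0,0,3$, so the first equation of (1) reads $0=-3$. System (4) has the solution $\hat q=(0,1,-1,0,0)$, for which the zero set of $q$ is $\{0,3\}$. The construction of a solution of (1) within the proof in [1] divides by a zeroth DCT coefficient, and that coefficient vanishes in this example. Theorem 1 is unaffected, since it assumes that a solution is given.
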